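# CONTINUITY OF MINKOWSKI DUALITY FOR SUBLINEAR OPERATORS WITH APPLICATIONS TO CODIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

By Hörmander's formula, the Hausdorff distance between the subdifferentials of two continuous sublinear functions is their uniform distance on the unit ball. We ask what remains of this for operators from a Banach space $X$ into an infinite dimensional space $L_r$, $1\le r<\infty$. The passage from an operator to its subdifferential is uniformly continuous on bounded sets if and only if $X$ has nontrivial type and satisfies Maurey's factorization inequality of order $r$. For $X=L_p[0,1]$, $1<p<\infty$, this means $r<\min\{p,2\}$ or $r=2\le p$, and we find the exact order of the modulus of continuity, which is logarithmic. Exactly for these exponents, continuous codifferentiability of mappings from $L_p[0,1]$ to $L_r[0,1]$ is equivalent to the existence of norm continuous sublinear and superlinear approximating operators.

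*Keywords:* codifferentiable mappings, sublinear operators, Hausdorff distance, Hahn–Banach–Kantorovich theorem, Rademacher type.

*AMS subject classification:* Primary 49J52; secondary 46B07, 46B42, 46A22.

## 1 Introduction

Codifferentials were introduced by Demyanov to obtain first order approximations of nonsmooth functions which vary continuously with the point (see [3], and [5] for recent developments). Zaffaroni [18] carried the notion over to mappings with values in an order complete Banach lattice. In his definition the increment of $f$ at $x$ is approximated by means of a sublinear operator $F_x^\cup$ and a superlinear operator $F_x^\cap$. Continuity is required of the subdifferential of the former and the superdifferential of the latter, in the Hausdorff distance generated by the operator norm.

This implies continuity of the approximation itself [16, 18]. Our question is whether one can go back: *if $F_x^\cup$ and $F_x^\cap$ depend continuously on $x$, uniformly on the unit ball, is the codifferential Hausdorff continuous?* Calculus rules give simple formulas for these operators, whereas their subdifferentials are harder to handle. For scalar functions the answer is yes, by Hörmander's formula [8]. For operators the question amounts to the stability of the Hahn–Banach–Kantorovich theorem: must a sublinear operator with a small negative part majorize a linear operator of small norm?

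The algebraic side of the duality between sublinear operators and their subdifferentials is well understood [1, 2, 9], and a calculus for Hausdorff continuous abstract codifferentials is given in [4]. The closest metric results known to us concern convex sets. Hiai and Umegaki [7] study the integral of the pointwise Hausdorff distance of two random sets. There the supremum over directions is taken inside the integral, while in our problem it is taken outside. Vitale [17] bounds the Hausdorff distance of convex bodies in $\mathbb R^n$ by a power of the $L_r$ distance of their support functions, with an exponent which tends to zero as $n$ grows. We have not found a treatment of the infinite dimensional question. Our tools come from the local theory of Banach spaces, chiefly Maurey's empirical method [13] and his change of density [11].

In Section 2 we prove a logarithmic stability estimate, show when it is sharp, and characterize the domains for which stability holds when the range is an infinite dimensional $L_r$ (Theorem 2.6). Section 3 deals with codifferentiable mappings. There we show that, between Lebesgue spaces with $1<p<\infty$, a failure of stability cannot in general be repaired by choosing another codifferential (Theorem 3.5).

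Here are our notation and the known results we use. Throughout, $X$ is a real Banach space with unit ball $B_X$ and dual $X'$, and $Y$ is an order complete Banach lattice. For a positively homogeneous $P:X\to Y$ put $\|P\|=\sup_{v\in B_X}\|P(v)\|$, $P^+=P\vee0$ and $P^-=(-P)\vee 0$. For $P$ continuous and sublinear, $\partial P$ is the set of linear operators $T\le P$. They satisfy $\|T\|\le2\|P\|$. By the Hahn–Banach–Kantorovich theorem [9], a linear operator majorized by $P$ on a subspace extends to an element of $\partial P$, and
$$P(v)=\max_{T\in\partial P}Tv,\qquad \partial(P+Q)=\partial P+\partial Q.$$
Applying the first formula to the positive and negative parts of $P-Q$ gives
$$\|P-Q\|\le 2\operatorname{haus}(\partial P,\partial Q).\tag{1}$$
The converse is measured by
$$\omega_{X,Y}(\varepsilon)=\sup\{\operatorname{haus}(\partial P,\partial Q):\ P,Q\text{ sublinear},\ \|P\|,\|Q\|\le1,\ \|P-Q\|\le\varepsilon\}.$$
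For $Y=L_\infty$ the sum rule, applied to $Q\le P+\varepsilon\|\cdot\|\mathbf 1$, gives $\omega_{X,Y}(\varepsilon)\le\varepsilon$.

From now on $1\le r<\infty$ and $r'$ is the conjugate exponent. The lattice $Y$ is *$r$-concave* with constant $M$ if, for all finite families,
$$\Big(\sum\|y_i\|^r\Big)^{1/r}\le M\Big\|\Big(\sum|y_i|^r\Big)^{1/r}\Big\|,\quad\text{where}\quad\Big(\sum|y_i|^r\Big)^{1/r}=\sup_{\|a\|_{r'}\le1}\sum a_iy_i .$$
Such a lattice has order continuous norm and weakly compact order intervals [10]. For $L_r$ one has $M=1$.

The space $X$ has *type* $p\in[1,2]$ if $\mathbb E\|\sum\epsilon_kv_k\|\le C(\sum\|v_k\|^p)^{1/p}$ for all finite families, where the $\epsilon_k$ are independent random signs. *Cotype* $q\ge2$ is defined by the reverse inequality. Let $p(X)$ be the supremum of the types and $q(X)$ the infimum of the cotypes. *Nontrivial type* means $p(X)>1$. We put
$$t_n(X)=\sup\Big\{\frac1n\,\mathbb E\Big\|\sum_{k=1}^n\epsilon_kv_k\Big\|:\ v_k\in B_X\Big\},$$
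so that type $p$ gives $t_n(X)\le Cn^{1/p-1}$. We say that $X$ *contains $\ell_p^n$ uniformly* if for each $n$ there are $v_1,\dots,v_n\in X$ with
$$\tfrac12\|a\|_p\le\Big\|\sum a_iv_i\Big\|\le\|a\|_p\qquad(a\in\mathbb R^n).\tag{2}$$
An infinite dimensional $X$ has this property for the exponents $p(X)$ and $q(X)$ [12]. If $p(X)>1$, then $q(X')$ is conjugate to $p(X)$ [14].

Finally, $\kappa_r(X)\in[0,\infty]$ is the least constant in Maurey's inequality
$$\Big\|\Big(\sum|Tv_i|^r\Big)^{1/r}\Big\|_{1}\le\kappa_r(X)\,\|T\|\Big(\sum\|v_i\|^r\Big)^{1/r},$$
required for all finite families and all operators $T$ from $X$ into an $L_1$ space. Clearly $\kappa_1(X)\le1$, and $\kappa_r$ does not increase on passing to a quotient. By [11], $\kappa_r(X)<\infty$ if $r<p(X)$, or if $r=2$ and $X$ has type 2.

## 2 Sublinear Operators

Let $\mu$ be a probability on $B_X$ with finitely many atoms $v_i$, of masses $\mu_i$. Consider the compact, convex, symmetric set
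$$\Gamma_\mu=\Big\{\sum a_i\mu_i^{1/r}v_i:\ \|a\|_{r'}\le1\Big\}.$$
For a linear operator $T$ put
$$N_\mu(T)=\sup_{z\in\Gamma_\mu}Tz=\Big(\sum\mu_i|Tv_i|^r\Big)^{1/r}.$$
If $T\in\partial P$, then
$$-P(z)\le T(-z)\le N_\mu(T)\qquad(z\in\Gamma_\mu).\tag{3}$$
Hence $G_\mu=\sup_{z\in\Gamma_\mu}(-P(z))$ exists, and $G_\mu\ge0$.

**Lemma 2.1** *Let $Y$ be $r$-concave with constant $M$, and let $P:X\to Y$ be continuous and sublinear. Then some $T\in\partial P$ satisfies $\|T\|\le M\sup_\mu\|G_\mu\|$.*

Proof. Fix $\mu$ and let $|\cdot|_\mu$ be the gauge of $\Gamma_\mu$ on its linear span $E$. We have $P(x)+|x|_\mu G_\mu\ge0$ on $E$. Since $P(v+x)\ge P(x)-P(-v)$, the infimum
$$S(v)=\inf_{x\in E}\big[P(v+x)+|x|_\mu G_\mu\big]$$
exists for all $v\in X$. It defines a sublinear operator with $S\le P$ on $X$ and $S\le G_\mu$ on $\Gamma_\mu$. A linear $T\le S$ therefore belongs to $\partial P$ and satisfies $N_\mu(T)\le G_\mu$. Consequently
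$$\min_{T\in\partial P}\sum\mu_i\|Tv_i\|^r\le M^r\|G_\mu\|^r .$$
The convex set $\partial P$ is compact in the weak operator topology, because it is closed in the product of the intervals $[-P(-v),P(v)]$. The sum above is convex and lower semicontinuous in $T$ and affine in $\mu$. By Ky Fan's minimax theorem [6] we may exchange $\sup_\mu$ and $\min_T$, which gives the assertion. □

**Theorem 2.2** *Let $Y$ be $r$-concave with constant $M$ and let $\kappa_r(X)<\infty$. For every continuous sublinear $P:X\to Y$ and every $n\ge1$ there is $T\in\partial P$ such that*
$$\|T\|\le M\,\kappa_r(X)\,t_n(X)\,\big(2\|P\|+2^n\|P^-\|\big).$$

Proof. Put $\eta=t_n(X)(2\|P\|+2^n\|P^-\|)$.

Suppose first that $r=1$ and $Y$ is an $L_1$ space. Fix $\mu$. Draw indices $i_1,\dots,i_n$ independently according to $\mu$, take signs $\epsilon_k$ independent of everything else, and put $V=\frac1n\sum\epsilon_kv_{i_k}$. Then $\mathbb E\|V\|\le t_n(X)$.

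Let $z=\sum a_i\mu_iv_i$ with $|a_i|\le1$. Choose biased signs $\sigma_k$ such that the pairs $(i_k,\sigma_k)$ are independent and $\mathbb E(\sigma_k\mid i_k)=a_{i_k}$. Put $w_k=\sigma_kv_{i_k}$ and $W=\frac1n\sum w_k$. Then $\mathbb EW=z$, and subadditivity gives
$$-P(z)\le\mathbb E\,P^-(W)+\mathbb E\,P(W-z).$$
All expectations here are finite sums in $Y$. Given the indices, each pattern of the $\sigma_k$ has probability at most 1, and each pattern of the $\epsilon_k$ has probability $2^{-n}$. Thus $\mathbb EP^-(W)\le2^n\,\mathbb EP^-(V)$.

Let $(w_k')$ be an independent copy of $(w_k)$. By convexity and symmetry,
$$\mathbb EP(W-z)\le\mathbb EP\Big(\frac1n\sum(w_k-w_k')\Big)=\mathbb EP\Big(\frac1n\sum\epsilon_k(w_k-w_k')\Big)\le2\,\mathbb EP(V).$$
The last step holds because $\frac1n\sum\epsilon_kw_k$ and $-\frac1n\sum\epsilon_kw_k'$ both have the law of $V$. These bounds do not depend on $z$, so
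$$0\le G_\mu\le2^n\,\mathbb EP^-(V)+2\,\mathbb EP(V).$$
Hence $\|G_\mu\|\le\eta$, and Lemma 2.1 gives $T\in\partial P$ with $\|T\|\le\eta$.

In the general case, fix $\mu$ and form $G_\mu$ and $N_\mu$ with the exponent $r$. Choose a positive $\theta\in Y'$ with $\|\theta\|\le1$ and $\theta(G_\mu)=\|G_\mu\|$. By Kakutani's theorem, the separated completion $L$ of $Y$ under the seminorm $\theta(|y|)$ is an $L_1$ space. The canonical map $j:Y\to L$ is a contractive lattice homomorphism. The first part, applied to $jP$, gives $T_1\in\partial(jP)$ with $\|T_1\|\le\eta$.

By (3), $-jP(z)\le N_\mu(T_1)$ for all $z\in\Gamma_\mu$. As the norm of $Y$ is order continuous, $G_\mu$ is a norm limit of finite suprema of the elements $-P(z)$. Therefore $jG_\mu\le N_\mu(T_1)$, and
$$\|G_\mu\|=\|jG_\mu\|_1\le\|N_\mu(T_1)\|_1\le\kappa_r(X)\,\eta .$$
Lemma 2.1 completes the proof. □

**Corollary 2.3** *Under the assumptions of Theorem 2.2,*
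$$\omega_{X,Y}(2^{-n})\le7M\kappa_r(X)\,t_n(X).$$
*If in addition $X$ has type $p$, then $\omega_{X,Y}(\varepsilon)\le C(\log\frac1\varepsilon)^{1/p-1}$ for $0<\varepsilon\le\frac12$.*

Proof. Let $\|P\|,\|Q\|\le1$, $\|P-Q\|\le2^{-n}$ and $B\in\partial Q$. The sublinear operator $P-B$ has norm at most 3, and $(P-B)^-\le(Q-P)^+$. Since $\partial(P-B)=\partial P-B$, Theorem 2.2 bounds the distance from $B$ to $\partial P$. Now exchange $P$ and $Q$. □

The next two results give lower bounds. In both we compare $P$ with the sublinear operator $P^+$. Since $0\in\partial P^+$ and $P^+-P=P^-$, we have
$$\omega_{X,Y}(\|P^-\|)\ge\inf_{T\in\partial P}\|T\|\qquad\text{whenever }\|P\|\le1.\tag{4}$$

**Proposition 2.4** *Let $Y$ be infinite dimensional and $r$-concave, and let $X$ contain $\ell_p^n$ uniformly, $1\le p\le2$. Then there is $c>0$ such that $\omega_{X,Y}(\varepsilon)\ge c(\log\frac1\varepsilon)^{1/p-1}$ for $0<\varepsilon\le\frac12$.*

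Proof. Take $v_1,\dots,v_n$ as in (2). Let $\Sigma\subset\{-1,1\}^n$ be a maximal set whose elements differ pairwise in at least $n/4$ places. By Hoeffding's inequality a Hamming ball of radius $n/4$ has relative size at most $e^{-n/8}$, so $|\Sigma|\ge e^{n/8}$.

For $\sigma\in\Sigma$ let $z_\sigma$ be the normalization of $\sum\sigma_iv_i$. Its coefficients have moduli between $n^{-1/p}$ and $2n^{-1/p}$. By (2), distinct vectors $z_\sigma$ are at distance at least $1/4$. Define the sublinear functions
$$\varphi_\sigma(v)=\inf_{t\ge0}\big(\|v-tz_\sigma\|-t/16\big).$$
They satisfy $-\|v\|/16\le\varphi_\sigma(v)\le\|v\|$ and $\varphi_\sigma(z_\sigma)\le-1/16$. If $\varphi_\sigma(v)<0$, then $\|v/t-z_\sigma\|<1/16$ for some $t>0$, so the distance from $v/\|v\|$ to $z_\sigma$ is less than $1/8$. For a given $v$ this happens for at most one $\sigma$.

Choose disjoint positive elements $y_\sigma\in Y$ of equal norms with $\|\sum y_\sigma\|=1$. By $r$-concavity, $\|y_\sigma\|\le M|\Sigma|^{-1/r}$. The operator $P(v)=\sum\varphi_\sigma(v)y_\sigma$ is sublinear, and
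$$\|P\|\le1,\qquad\|P^-\|\le Me^{-n/(8r)}.$$
If $T\in\partial P$, then for each $\sigma$
$$\frac{y_\sigma}{16}\le P^-(z_\sigma)\le|Tz_\sigma|\le2n^{-1/p}\sum_i|Tv_i|.$$
Taking the supremum over $\sigma$ and then norms, we get $\|T\|\ge n^{1/p-1}/32$. Apply (4) with the least $n$ for which $Me^{-n/(8r)}\le\varepsilon$. □

**Proposition 2.5** *Let $Y$ be an infinite dimensional $L_r$ space. If $\kappa_r(X)=\infty$, then $\omega_{X,Y}(\varepsilon)\ge1/4$ for every $\varepsilon>0$.*

Proof. Necessarily $r>1$. We start with the extremal density of Maurey's factorization theorem. Given nonzero functionals $a_1,\dots,a_m\in X'$ with $\sum_s|a_s(v)|\le\|v\|$ for all $v$, put
$$D=\overline{\operatorname{co}}\,\{(|a_s(v)|^r)_s:\ v\in B_X\}\subset\mathbb R^m,\qquad K=\max_{d\in D}\sum_s d_s^{1/r}.$$
Finitely many functions in $L_1$ can be approximated by their averages over a finite family of disjoint sets. So the spaces $\ell_1^m$ suffice in the definition of $\kappa_r(X)$, and $K$ can be made arbitrarily large.

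Let $c\in D$ attain the maximum. All $c_s$ are positive, because $D$ contains a strictly positive vector and $t^{1/r}$ has infinite slope at 0. The first order condition at $c$ reads $\sum c_s^{1/r-1}d_s\le K$ for all $d\in D$. Define a probability $\lambda$ on $\{1,\dots,m\}$ and an operator $U$ by
$$\lambda_s=c_s^{1/r}/K,\qquad(Uv)(s)=c_s^{-1/r}a_s(v).$$
With norms taken with respect to $\lambda$, we have
$$\|Uv\|_r\le\|v\|,\qquad\|Uv\|_1\le\frac{\|v\|}K,\qquad\sup_{v\in B_X}\|b\,Uv\|_r\ge\|b\|_r\quad(b\in\mathbb R^m).\tag{5}$$
The last inequality holds because $c\in D$.

Now define $P:X\to L_r(\lambda\otimes\lambda)$ by
$$P(v)(s,t)=\max\{(Uv)(s),(Uv)(t)\}.$$
Then $\|P\|\le2$. For $v\in B_X$ and $u=Uv$ we have $P^-(v)(s,t)\le|u(s)u(t)|^{1/2}$. By (5) and Hölder's inequality,
$$\|P^-(v)\|_r\le\|u\|_{r/2}\le K^{-\min\{1,\,1/(r-1)\}}.$$

Every $T\in\partial P$ has the form $(Tv)(s,t)=\alpha(s,t)u(s)+(1-\alpha(s,t))u(t)$, where $0\le\alpha\le1$ does not depend on $v$. Put $\beta(s,t)=1+\alpha(s,t)-\alpha(t,s)\in[0,2]$. Then
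$$(Tv)(s,t)+(Tv)(t,s)=\beta(s,t)u(s)+\beta(t,s)u(t).$$
The function $b(s)=\int\beta(s,t)\,d\lambda(t)$ has mean 1. Integration in $t$ is contractive on $L_r$, so
$$2\|T\|\ge\|bu\|_r-2\|u\|_1 .$$
By (5), $\|T\|\ge\frac12-\frac1K$.

There is a lattice isometry $J$ of $L_r(\lambda\otimes\lambda)$ into $Y$ with a positive contractive left inverse. This inverse maps $\partial(JP)$ into $\partial P$. Apply (4) to $JP/2$ and let $K\to\infty$. □

We can now state the main result.

**Theorem 2.6** *Let $Y$ be an infinite dimensional $L_r$ space, $1\le r<\infty$. Then $\omega_{X,Y}(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $X$ has nontrivial type and $\kappa_r(X)<\infty$. For infinite dimensional $X$ this condition:*

(i) *is equivalent to $p(X)>r$, when $r<2$;*

(ii) *follows from type 2 and implies $p(X)=2$, when $r=2$;*

(iii) *never holds, when $r>2$.*

Proof. Sufficiency is Corollary 2.3. If $p(X)=1$, then $X$ contains $\ell_1^n$ uniformly, and $\omega_{X,Y}$ is bounded away from zero by Proposition 2.4. Proposition 2.5 covers the case $\kappa_r(X)=\infty$.

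The positive assertions in (i) and (ii) are Maurey's theorem. For the others, let $X$ be infinite dimensional, with $p=p(X)>1$ and $\kappa_r(X)<\infty$. We must show that $r<p$ or $r=p=2$, and the argument is standard. The space $X'$ contains $\ell_{p'}^n$ uniformly. Hence each $\ell_p^n$ is 2-isomorphic to a quotient of $X$, and $\sup_n\kappa_r(\ell_p^n)<\infty$.

Testing the identity $\ell_p^n\to\ell_1^n$ on the unit vectors gives $n\le Cn^{1-1/p+1/r}$, so $r\le p$. If $r=p<2$, send the unit vectors to independent standard symmetric $p$-stable variables $\zeta_i$. This operator into $L_1$ has norm $\mathbb E|\zeta_1|<\infty$. But $\mathbb E|\zeta_1|^p=\infty$, so $\mathbb E(\frac1n\sum|\zeta_i|^p)^{1/p}\to\infty$ by the law of large numbers and Fatou's lemma. This is a contradiction. □

The space $L_p[0,1]$, $1<p<\infty$, has type $\min\{p,2\}$ and no larger type. Theorem 2.6, Corollary 2.3 and Proposition 2.4 therefore give the following.

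**Corollary 2.7** *Let $X=L_p[0,1]$ and $Y=L_r[0,1]$, with $1<p<\infty$ and $1\le r<\infty$, and put $s=\min\{p,2\}$. If $r<s$ or $r=s=2$, there are $c,C>0$ such that*
$$c\,\Big(\log\frac1\varepsilon\Big)^{1/s-1}\le\omega_{X,Y}(\varepsilon)\le C\,\Big(\log\frac1\varepsilon\Big)^{1/s-1}\qquad(0<\varepsilon\le\tfrac12).$$
*In all other cases $\omega_{X,Y}$ is bounded away from zero.*

## 3 Continuous Codifferentiability

Following [18], $f:X\to Y$ is *codifferentiable* at $x$ if
$$f(x+v)-f(x)=F_x^\cup(v,1)+F_x^\cap(v,1)+o(v).$$
Here $F_x^\cup,F_x^\cap:X\times\mathbb R\to Y$ are continuous, $F_x^\cup$ is sublinear, $F_x^\cap$ is superlinear, and $t^{-1}o(tv)\to0$ as $t\to0^+$ for each $v$. *Hadamard* codifferentiability requires $t^{-1}o(tw)\to0$ as $t\to0^+$, $w\to v$. Taking $v=0$ shows that $F_x^\cup(0,1)+F_x^\cap(0,1)=0$.

The codifferential $Df(x)$ is the pair
$$\underline df(x)=\partial F_x^\cup,\qquad\overline df(x)=-\partial(-F_x^\cap).$$
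The mapping $f$ is *continuously codifferentiable* at $x$ if $Df$ can be chosen Hausdorff continuous near $x$. We give $X\times\mathbb R$ the sum norm.

**Definition 3.1** *A codifferential $Df$, defined near $x$, is* support continuous *at $x$ if $\|F_y^\cup-F_x^\cup\|+\|F_y^\cap-F_x^\cap\|\to0$ as $y\to x$.*

**Theorem 3.2** *Let $Y$ be $r$-concave, and let $X$ have nontrivial type and $\kappa_r(X)<\infty$. Then a codifferential of $f:X\to Y$ is Hausdorff continuous at a point if and only if it is support continuous there.*

Proof. One implication is (1). For the other, note that $X\times\mathbb R$ has nontrivial type and that $\kappa_r(X\times\mathbb R)\le\kappa_r(X)+1$. Support continuity makes $\|F_y^\cup\|$ and $\|F_y^\cap\|$ bounded near the point. After a rescaling, Corollary 2.3 applies to $F^\cup$ and to $-F^\cap$. □

As an illustration consider the chain rule of [18, Theorem 2.4], whose formula goes back to [2]. The proof in [18] computes a codifferential of the composition without estimating Hausdorff distances. Under a locally uniform order bound, Theorem 3.2 supplies the continuity.

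**Corollary 3.3** *Let $X$ be as in Theorem 3.2, let $Y$ have order continuous norm, and let $Z$ be an $r$-concave Banach lattice. Let $f:X\to Y$ be continuous and have a support continuous codifferential near $x_0$. Let $g:Y\to Z$ have a support continuous Hadamard codifferential near $f(x_0)$. Assume that one positive operator $\Lambda:Y\to Z$ satisfies $-\Lambda\le C\le\Lambda$ for all $(C,c)\in\underline dg(y)\cup\overline dg(y)$ and all $y$ near $f(x_0)$. Then $g\circ f$ is continuously codifferentiable at $x_0$.*

Proof. Let $F^\cup,F^\cap$ correspond to $f$ at $x$, and $G^\cup,G^\cap$ to $g$ at $f(x)$. Put $F=F^\cup+F^\cap$, $\Phi(v,\rho)=(F(v,\rho),\rho)$ and
$$H^\cup=G^\cup\circ\Phi+\Lambda(F^\cup-F^\cap),\qquad H^\cap=G^\cap\circ\Phi-\Lambda(F^\cup-F^\cap).$$
The operator $H^\cup$ is the maximum, over $(C,c)\in\partial G^\cup$, of the sublinear operators $(\Lambda+C)F^\cup+(\Lambda-C)(-F^\cap)+\rho c$. So it is sublinear, and likewise $H^\cap$ is superlinear.

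The difference quotients of $F^\cup(\cdot,1)$ and $F^\cap(\cdot,1)$ at 0 are monotone and order bounded, hence norm convergent. Thus $t^{-1}(f(x+tv)-f(x))$ converges. Also, $G^\cup$ and $G^\cap$ are $\|\Lambda\|$-Lipschitz in the first variable. The Hadamard condition now gives
$$g(f(x+tv))-g(f(x))=H^\cup(tv,1)+H^\cap(tv,1)+o(t).$$
The same Lipschitz bound shows that $H^\cup$ and $H^\cap$ are norm continuous in $x$. Apply Theorem 3.2. □

Codifferentials are far from unique, so Propositions 2.4 and 2.5 do not show that the two kinds of continuity define different classes of mappings. For this we need a form of the familiar principle that a sum of heavy tailed variables is governed by its largest term.

**Lemma 3.4** *Let $1<s\le2$, and let $r>s$ or $r=s<2$. For each $\varepsilon>0$ there is a bounded symmetric random variable $\xi$, with $\|\xi\|_r=1$, whose independent copies satisfy*
$$\Big\|\Big(\Big|\sum v_i\xi_i\Big|-\max_i|v_i\xi_i|\Big)^+\Big\|_r\le\varepsilon\|v\|_s$$
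*for every finite real sequence $v$.*

Proof. Let $\|v\|_s\le1$. Suppose first that $r>s$. Let $\xi$ take each of the values $\pm\gamma^{-1/r}$ with probability $\gamma/2$, and vanish otherwise. For $\eta>0$ the set $I=\{i:|v_i|>\eta\}$ has at most $m=\eta^{-s}$ elements, and $\sum_{i\notin I}|v_i|^r\le\eta^{r-s}$.

If $r\le2$, symmetry gives $\|\sum_{i\notin I}v_i\xi_i\|_r\le\eta^{1-s/r}$. If $r>2$, we use Rosenthal's inequality [15] for independent symmetric variables,
$$\Big\|\sum\zeta_i\Big\|_r\le C_r\Big[\Big(\sum\|\zeta_i\|_r^r\Big)^{1/r}+\Big(\sum\|\zeta_i\|_2^2\Big)^{1/2}\Big].$$
It bounds the same norm by $C_r(\eta^{1-s/r}+\gamma^{1/2-1/r})$.

The modulus of the sum over $I$ is at most $m\gamma^{-1/r}$. It exceeds the maximum only if two of its terms are nonzero, which has probability at most $m^2\gamma^2$. Its contribution is therefore at most $m^{1+2/r}\gamma^{1/r}$. Choose first $\eta$ and then $\gamma$ small.

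Now let $r=s<2$ and $\delta>0$. Take a symmetric variable whose modulus has tail $t^{-r}$ for $t\ge1$, truncate it at a high level, and normalize it in $L_r$. This gives $\xi$ with $\mathbb P(|\xi|>t)\le(\delta/t)^r$ for all $t>0$. Let $a_k$ be the $k$-th largest of the $|v_i\xi_i|$, and put $\tau_k=\delta(e/k)^{1/r}$. Then
$$\mathbb P(a_k>t)\le\frac1{k!}\Big(\sum_i\mathbb P(|v_i\xi_i|>t)\Big)^k\le(\tau_k/t)^{rk}.$$
For $k\ge2$ it follows that $\mathbb Ea_k^2\le\frac r{r-1}\tau_k^2$. Given the moduli of the $\xi_i$, their signs are independent and symmetric. Hence the sum with one largest term removed has second moment $\sum_{k\ge2}\mathbb Ea_k^2\le C_r\delta^2$, the series converging because $2/r>1$. Choose $\delta$ small. □

**Theorem 3.5** *Let $X=L_p[0,1]$ and $Y=L_r[0,1]$, with $1<p<\infty$ and $1\le r<\infty$. If $r<\min\{p,2\}$ or $r=2\le p$, then every support continuous codifferential of a mapping from $X$ to $Y$ is Hausdorff continuous. In all other cases there is a Lipschitz, Fréchet differentiable $f:X\to Y$ which has a support continuous codifferential on all of $X$, but has no codifferential which is Hausdorff continuous at $0$.*

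Proof. The first assertion follows from Theorem 3.2. In the other cases $s=\min\{p,2\}$ and $r$ satisfy the assumptions of Lemma 3.4.

The space $X$ contains a complemented copy of $\ell_s$, and it is enough to construct $f$ on $\ell_s$. Indeed, composition with the projection preserves support continuity. Restriction to a subspace preserves Hausdorff continuity, because the subdifferential of a restricted sublinear operator consists of the restrictions of the elements of its subdifferential.

*The mapping.* Split $[0,1]$ into intervals $I_1,I_2,\dots$ of positive length. Each band $Y_j=L_r(I_j)$ is lattice isometric to $L_r$ of a nonatomic probability space. In this representation take independent copies $\xi_{j,1},\dots,\xi_{j,N_j}\in Y_j$ of the variable given by Lemma 3.4 for $\varepsilon=1/j$. If $b_j$ bounds the modulus of that variable, choose $N_j$ so large that
$$b_j^{1-r}N_j^{1-1/s}\to\infty.\tag{6}$$
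Index the coordinates of $\ell_s$ by the pairs $(j,i)$ with $i\le N_j$. Put
$$P(v)=\sum_j\max_i|v_{j,i}\xi_{j,i}|,\qquad B_{j,\sigma}v=\sum_i\sigma_iv_{j,i}\xi_{j,i}\quad(\sigma\in\{-1,1\}^{N_j}).$$
The operator $P$ is sublinear, and $\|P\|\le1$ because $s\le r$. By Lemma 3.4,
$$\|(|B_{j,\sigma}v|-P(v))^+\|\le\|v\|/j,\qquad\|B_{j,\sigma}\|\le2.\tag{7}$$

Arrange the operators $B_{j,\sigma}$ in a sequence $B_k$, with $j=j(k)$ nondecreasing. Let $x_k$ be $2^{-k}$ times a fixed unit vector. The closed balls $\Delta_k$ with centres $x_k$ and radii $8^{-k}$ are disjoint. Choose smooth functions $\chi_k:[0,\infty)\to[0,1]$, equal to 1 near 0 and to 0 on $[8^{-k},\infty)$, with $t|\chi_k'(t)|\le1/k$. This is possible since $\int_0dt/t$ diverges. Define
$$f(x)=\sum_k\chi_k(\|x-x_k\|)\,B_k(x-x_k).$$
Away from 0 the sum is locally finite and $f$ is of class $\mathcal C^1$, since the norm of $\ell_s$ is $\mathcal C^1$ off the origin. On $\Delta_k$ we have $\|f(x)\|\le2\cdot8^{-k}$ and $\|x\|\ge2^{-k-1}$, so $f'(0)=0$. Moreover $f'(x_k)=B_k$, and on $\Delta_k$
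$$f'(x)=\chi_k(\|x-x_k\|)B_k+E_x,$$
where $E_x$ maps into $Y_{j(k)}$ and $\|E_x\|\le2/k$. In particular $f$ is Lipschitz.

*A support continuous codifferential.* Let $\mathbf 1$ be the constant function on $[0,1]$. Put $F_x^\cap=0$ and
$$F_x^\cup(v,\rho)=f'(x)v\vee(P(v)-\rho\mathbf 1).$$
By dominated convergence,
$$t^{-1}F_x^\cup(tv,1)-f'(x)v=(P(v)-f'(x)v-t^{-1}\mathbf 1)^+\to0,$$
so this defines a codifferential. It is support continuous away from 0, since $\|F_x^\cup-F_y^\cup\|\le\|f'(x)-f'(y)\|$.

Outside the balls $F_x^\cup=F_0^\cup$. For $x\in\Delta_k$ and $j=j(k)$, the functions $F_x^\cup(v,\rho)$ and $F_0^\cup(v,\rho)$ agree off $I_j$. On $I_j$ both are at least $P(v)-\rho\mathbf 1$, and both exceed it by at most
$$(|B_kv|-P(v))^++|E_xv|+|\rho|\mathbf 1_{I_j}.$$
By (7), $\|F_x^\cup-F_0^\cup\|\le1/j+2/k+|I_j|^{1/r}$, which tends to 0 as $k\to\infty$. This is support continuity at 0.

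*No Hausdorff continuous codifferential.* Suppose that operators $G_x^\cup,G_x^\cap$ give a codifferential $Df$ which is Hausdorff continuous at 0. The operator
$$R_x(v)=G_x^\cup(v,0)-G_x^\cap(-v,0)$$
is continuous and sublinear. Subadditivity of $G_x^\cup$ and superadditivity of $G_x^\cap$ give
$$G_x^\cup(tv,1)+G_x^\cap(tv,1)\le tR_x(v)\qquad(t>0).$$
Hence $B_k\in\partial R_{x_k}$ for large $k$. By the sum rule and the extension theorem, $B_k=C+D$ for some $(C,c)\in\underline df(x_k)$ and $(D,d)\in\overline df(x_k)$. Approximating these pairs by elements of $\underline df(0)$ and $\overline df(0)$, we obtain $A_k\in\partial R_0$ with $\|A_k-B_k\|\to0$.

Fix a large $j$, project onto $Y_j$, and work in its probabilistic representation, dropping the index $j$. We have a sublinear $R$ with $\|R\|\le\|R_0\|$, and operators $A_\sigma\in\partial R$ with $\|A_\sigma-B_\sigma\|\le1/2$ for all $\sigma\in\{-1,1\}^N$. Let $e_i$ be the unit vectors of the block and $\mathbb E_\sigma$ the average over $\sigma$. The functions $a_i=\mathbb E_\sigma\,\sigma_iA_\sigma e_i$ satisfy $\|a_i-\xi_i\|_r\le1/2$. For every sign vector $\tau$,
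$$\sum\tau_ia_i=\mathbb E_\sigma A_\sigma\Big(\sum\tau_i\sigma_ie_i\Big)\le\mathbb E_\sigma R\Big(\sum\sigma_ie_i\Big).$$
Taking the supremum over $\tau$ gives $\|\sum|a_i|\|_r\le\|R_0\|N^{1/s}$.

On the other hand, $h_i=|a_i|\wedge|\xi_i|$ satisfies $\|h_i\|_r\ge1/2$ and $h_i\le b$. So $\|a_i\|_1\ge\|h_i\|_1\ge2^{-r}b^{1-r}$. Since the $L_r$ norm dominates the $L_1$ norm,
$$\|R_0\|\ge2^{-r}b_j^{1-r}N_j^{1-1/s}$$
for all large $j$. This contradicts (6). □
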